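# Limits of affine output feedback in stochastic MPC with packet losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) over a lossy sensor channel becomes a convex problem if predicted inputs are affine in the received innovations of a fixed-gain observer. This paper determines how conservative that parameterization can be for stable plants of order $n$ with Gaussian noise and Bernoulli losses. We take a discounted cost and a discounted constraint bound achieved by some causal controller, and ask by what factor they must be enlarged before the initial MPC optimization, with the best gains and horizon, can match them. For discount factor $\beta$ and loss probability $q$, the worst case is $\kappa^n$ up to a factor polynomial in $n$, where $\kappa=(1-q\sqrt\beta)^2/(q(1-\sqrt\beta)^2)$. For plants that have one sensor and are controllable from the disturbance, the worst limiting value as $\beta\to1$ is $n^{(2+o(1))n}$. The upper bound in this case rests on a new lower bound for Kalman filtering with intermittent observations. A cascade of identical first order lags attains the rate.

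## 1. Introduction

Stochastic MPC usually optimizes over a restricted class of feedback laws. Laws that are affine in past disturbances or innovations are a common choice because they lead to convex problems (Ben-Tal et al., 2006; Goulart et al., 2006). With Gaussian noise, quadratic criteria and reliable sensors, the restriction costs nothing in the limit of long horizons. Yan et al. (2020, 2022) extend this approach to sensor packet losses, for a discounted cost and a discounted expectation constraint. Their guarantees require the first optimization to be feasible, and their cost bound is its optimal value. They do not give a worst-case comparison of these quantities with what an unrestricted controller can achieve.

Related comparisons have been made for estimation. In Sinopoli et al. (2004), the expected covariance of the Kalman filter with intermittent observations is bounded above by a modified Riccati equation. This equation describes the best constant-gain filter (Schenato, 2008), on which packet losses act like additive white noise (Elia, 2005; Silva and Solis, 2013). For unstable plants, constant gains can require a higher arrival probability than the Kalman filter does (Mo and Sinopoli, 2010; Park and Sahai, 2013). For stable plants both critical probabilities are zero, so these results give no separation. Rohr et al. (2011) give computable covariance bounds for a given plant, and Dolz et al. (2014) report a stable example in which a single gain is within 15% of optimal. We are not aware of earlier worst-case bounds over stable plants of a given order.

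This paper gives such bounds for the constrained control problem, with matching growth rates. For a fixed discount factor, the possible improvement over the affine parameterization is exponential in the plant order, and we find the base of the exponential exactly. For plants that have one sensor and are controllable from the disturbance, the possible improvement stays finite as the discount factor tends to one, and its worst value is $n^{(2+o(1))n}$. The lower bounds hold for every prediction horizon and every choice of fixed gains. The upper bounds hold against all causal controllers with finite discounted input energy.

Sections 2 and 3 define the problem and the measure of conservatism. Section 4 treats a fixed discount factor. In Section 5 we bound the performance of arbitrary controllers, and in Section 6 we apply this bound to discount factors close to one. Section 7 gives the matching example and Section 8 concludes.

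*Notation*: A sequence $f$ is identified with $f(z)=\sum_t f_tz^t$, so $z$ also denotes the unit delay. Its $\ell^2$ and $\ell^1$ norms are $\|f\|$ and $\|f\|_1$. The mean of $F$ over the circle $|z|=r$ is $\langle F\rangle_r$, and $\langle F\rangle:=\langle F\rangle_1$. For vectors, $\|x\|_Q^2:=x^\top Qx$. Logarithms are natural.

## 2. Problem description

### 2.1 System model and feedback information

Consider the system
$$
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad y_k=Cx_k+v_k, \tag{1}
$$
with $x_k\in\mathbb R^n$. At time $k$ the controller receives $(\gamma_k,\gamma_ky_k)$, where $\gamma_k\in\{0,1\}$ and $\mathbb P\{\gamma_k=1\}=\lambda\in(0,1)$. The variables $x_0\sim\mathcal N(\hat x_0,\Sigma_0)$, $w_k\sim\mathcal N(0,\Sigma_w)$, $v_k\sim\mathcal N(0,\Sigma_v)$ and $\gamma_k$ are mutually independent, and $\Sigma_v\succ0$. A *plant* consists of (1) together with these means and covariances.

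We write $q:=1-\lambda$ and $W:=D\Sigma_wD^\top$. The state and output under zero input are $x_k^0$ and $y_k^0$. The controller knows its past inputs, so it can compute $y_k^0$ whenever $\gamma_k=1$.

**Assumption 1.** All eigenvalues of $A$ lie in the open unit disc.

### 2.2 Optimal control problem

A policy $\pi$ is *admissible* if $u_k$ is a function of the data received up to time $k$ and $\sum_k\beta^k\mathbb E\|u_k\|^2<\infty$, where $\beta\in(0,1)$. For $Q\succeq0$, $R\succ0$ and a matrix $H$, let
$$
J(\pi):=\sum_{k=0}^\infty\beta^k\,\mathbb E\{\|x_k\|_Q^2+\|u_k\|_R^2\},\qquad
V(\pi):=\sum_{k=0}^\infty\beta^k\,\mathbb E\|Hx_k\|^2 .
$$
The control problem is to minimize $J$ subject to $V\le\epsilon$.

## 3. Controller parameterization

The predicted control law of Yan et al. (2020) is
$$
u_k=K\hat x_k+c_k+\sum_{j\le k}L_{k,j}\zeta_j,\qquad \zeta_k=\gamma_k(y_k-C\hat x_k), \tag{2a}
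$$
$$
\hat x_{k+1}=A\hat x_k+Bu_k+AM\zeta_k . \tag{2b}
$$
Here $c_k$ and $L_{k,j}$ are deterministic and vanish for $k\ge N$, the matrix $A+BK$ is stable, and $A(I-\gamma_kMC)$ is mean-square stable. We call any such law, for any $K$, $M$ and $N$, an *affine policy*. At time $0$ the MPC algorithm minimizes $J$ over $(c,L)$ subject to $V\le\epsilon$.

The *gap* $g_\beta$ of a plant is the infimum of all $g\ge1$ with the following property. For every $(Q,R,H)$, every admissible $\pi$ and every $\delta>0$, some affine policy $\pi'$ satisfies
$$
J(\pi')\le gJ(\pi)+\delta,\qquad V(\pi')\le gV(\pi)+\delta . \tag{3}
$$
We also define $g_1:=\limsup_{\beta\to1}g_\beta$. Our lower bounds on the gap use only the second inequality in (3). They therefore exhibit thresholds $\epsilon$ that can be met with a large margin, but for which the MPC optimization is infeasible however it is tuned.

**Remark 1.** The comparison controllers in Sections 4 and 7 are linear once the loss sequence is given, and so are affine policies. The lower bounds on the gap therefore hold for any independent noises with the stated first and second moments.

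### 3.1 Second moments of predicted sequences

Let $\bar\Sigma_0=\Sigma_0$ and define the modified Riccati recursion
$$
\bar\Sigma_k^+=\bar\Sigma_k-\lambda\bar\Sigma_kC^\top(C\bar\Sigma_kC^\top+\Sigma_v)^{-1}C\bar\Sigma_k,\qquad
\bar\Sigma_{k+1}=A\bar\Sigma_k^+A^\top+W . \tag{4}
$$
The map $\bar\Sigma_k\mapsto\bar\Sigma_{k+1}$ is monotone (Sinopoli et al., 2004), and $\bar\Sigma_k^+\succeq q\bar\Sigma_k$. By substitution, (4) is also the covariance recursion of the ordinary Kalman filter for lossless measurements $y_k^0+\nu_k$, where the added white noise $\nu_k$ has covariance
$$
s_k:=(q/\lambda)(C\bar\Sigma_kC^\top+\Sigma_v). \tag{5}
$$
The equivalent-noise argument cited in Section 1 shows that the gains $L_{k,j}$ cannot improve on (4).

**Proposition 2.** For every affine policy, $\mathbb E\{x_kx_k^\top\}\succeq\bar\Sigma_k$ and $\mathbb E\{(x_k-\hat x_k)(x_k-\hat x_k)^\top\}\succeq\bar\Sigma_k$.

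*Proof:* Let $\iota_k=y_k-C\hat x_k$ and $\nu_k'=(\gamma_k/\lambda-1)\iota_k$. Since $\gamma_k$ is independent of $x_0$, $w$, $v$ and the earlier losses, $\nu'$ is zero-mean, white and uncorrelated with $(x_0,w,v)$. Its covariance is $s_k'=(q/\lambda)\mathbb E\{\iota_k\iota_k^\top\}$.

Both $x_k-x_k^0$ and $\hat x_k$ are deterministic affine functions of $\{\zeta_j\}_{j<k}$, and
$$
\zeta_k/\lambda=y_k^0+\nu_k'+C(x_k-x_k^0-\hat x_k).
$$
By induction they are deterministic affine functions of $\{y_j^0+\nu_j'\}_{j<k}$. Hence $x_k$ and $x_k-\hat x_k$ are errors of affine predictors of $x_k^0$ from these data. If $s_j'\succeq s_j$ for $j<k$, both second moments are therefore at least $\bar\Sigma_k$. This in turn gives $s_k'\succeq s_k$, and the claim follows by induction. ∎

## 4. Fixed discount factor

Define
$$
\kappa:=\frac{(1-q\sqrt\beta)^2}{q(1-\sqrt\beta)^2},\qquad r:=\sqrt{\beta q}.
$$
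Note that $q\kappa\ge1$. We first bound the effect of changing the discount factor from $\beta q$ to $\beta$, using the classical Blaschke product argument for the growth of rational functions.

**Lemma 3.** Under Assumption 1, every sequence $f_j=h_1^\top A^jh_2$, $j\ge0$, satisfies
$$
\sum_j\beta^jf_j^2\le q\kappa^n\sum_j(\beta q)^jf_j^2 .
$$

*Proof:* We have $f(z)=p(z)/\prod_{i=1}^n(1-a_iz)$, where $\deg p<n$ and $a_i$ are the eigenvalues of $A$. Let $G(z)=r^np(z)/\prod_i(z-r^2\bar a_i)$. Then $|f/G|^2$ is the product of the factors
$$
\frac{|z-r^2\bar a_i|^2}{r^2|1-a_iz|^2}=1+\frac{(|z|^2-r^2)(1-r^2|a_i|^2)}{r^2|1-a_iz|^2}. \tag{6}
$$
Each factor equals $1$ on $|z|=r$. On $|z|=\sqrt\beta$ its maximum is $(\sqrt\beta-r^2|a_i|)^2/(r^2(1-\sqrt\beta|a_i|)^2)$, which increases with $|a_i|$ and equals $\kappa$ at $|a_i|=1$. The expansion of $G$ on $|z|>r^2$ contains only negative powers of $z$, so
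$$
\langle|f|^2\rangle_{\sqrt\beta}\le\kappa^n\langle|G|^2\rangle_{\sqrt\beta}\le q\kappa^n\langle|G|^2\rangle_r=q\kappa^n\langle|f|^2\rangle_r .
$$
Parseval's identity completes the proof. ∎

**Theorem 4.** Every plant of order $n$ satisfying Assumption 1 has $g_\beta\le q\kappa^n$. For every $n\ge2$ there is such a plant, with one input and one sensor, for which $g_\beta\ge c\,n^{-3/2}\kappa^n$. Here $c>0$ depends only on $\beta$ and $\lambda$.

*Proof:* *Upper bound.* Let $\pi$ be admissible. The term $A^jDw_{k-1-j}$ in $x_k$ has not been observed by time $k-1$ if $\gamma_{k-j}=\dots=\gamma_{k-1}=0$, which has probability $q^j$. Likewise $A^k(x_0-\hat x_0)$ is unobserved with probability $q^k$. Given the loss sequence, the sum of the unobserved terms has zero mean and is independent of the rest of $x_k$. With $W_\beta=\Sigma_0+\beta W/(1-\beta)$, it follows that
$$
\sum_k\beta^k\mathbb E\|x_k\|_Q^2\ge\sum_k\beta^k\|\mathbb Ex_k\|_Q^2+\sum_j(\beta q)^j\operatorname{tr}(QA^jW_\beta A^{j\top}). \tag{7}
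$$

Now apply the open loop input $c_k$ equal to the mean of $u_k$ under $\pi$. Its input cost is at most that of $\pi$. Its state cost is the right side of (7) with $\beta q$ replaced by $\beta$. Lemma 3, applied to the entries of $Q^{1/2}A^jW_\beta^{1/2}$, bounds its total cost by $q\kappa^nJ(\pi)$. The same argument applies to $V$. Truncating $c$ at time $N$ gives affine policies with $K$, $M$ and $L$ equal to zero, and letting $N\to\infty$ proves (3).

*Lower bound.* Let $m=n-1$, $\alpha\in(\sqrt q,1)$ and
$$
f(z)=\frac{(z-r^2\alpha)^{m-1}}{r^{m-1}(1-\alpha z)^m}.
$$
For $k\ge 0$, $f_k$ is $\alpha^k$ times a polynomial in $k$ of degree exactly $m-1$. Consider the plant with $W=0$, state $(\xi_k,\dots,\xi_{k-m+1},\eta_k)$ and dynamics
$$
(1-\alpha z)^m\xi_k=u_{k-1},\qquad \eta_{k+1}=(\alpha/2)\eta_k,\qquad Hx_k=\xi_k .
$$
Choose the initial state so that the free response of $\xi$ is $\theta f_k$, where $\theta\sim\mathcal N(0,1)$ is independent of $\eta_0\sim\mathcal N(0,\Sigma_\eta)$. The sensor measures a multiple of $(1-\alpha z)^{m-1}\xi_k$ plus the offset $\eta_k$. The multiple is chosen so that
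$$
y_k^0=\alpha^k(\theta+2^{-k}\eta_0)+v_k .
$$

Since $\bar\Sigma_k\succeq q^kA^k\Sigma_0A^{k\top}$, each $s_k$ tends to infinity as $\Sigma_\eta\to\infty$. Revealing $\eta_0$ to the equivalent Kalman filter can only reduce its error, so
$$
H\bar\Sigma_kH^\top\ge f_k^2\Big/\Big(1+\sum_{j<k}1/s_j\Big).
$$
By Proposition 2, the infimum of $V$ over affine policies is at least $\sum_k\beta^kf_k^2-o(1)$ as $\Sigma_\eta\to\infty$.

For comparison, apply zero input until two packets have arrived, at times $j<l$, and then compute
$$
\hat\theta=\frac{y_l-(\alpha/2)^{l-j}y_j}{\alpha^l(1-2^{j-l})}.
$$
The offset cancels. Given $(j,l)$, the error variance is at most $8\Sigma_v\alpha^{-2l}$, and $\mathbb E\{\alpha^{-2l}\}<\infty$ because $\alpha^2>q$. Choose the subsequent inputs so that $\xi_k=(\theta-\hat\theta)f_k$ for $k>l$. This requires at most $m$ nonzero inputs, each a bounded multiple of $\hat\theta$, so the policy is admissible. As $\mathbb P\{l\ge k\}=q^k(1+k\lambda/q)$, it achieves
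$$
V\le\sum_kr^{2k}(1+k\lambda/q)f_k^2+O(\Sigma_v)
$$
for every $\Sigma_\eta$.

Let $\Sigma_\eta\to\infty$, $\Sigma_v\to0$ and $\alpha\to1$ in turn. The supremum of $g_\beta$ over these plants is at least
$$
\frac{\langle|f|^2\rangle_{\sqrt\beta}}{\langle|f|^2\rangle_r+(\lambda/q)\langle|f|\,|zf'|\rangle_r}, \tag{8}
$$
evaluated at $\alpha=1$. On $|z|=r$ we have $|f|=|1-z|^{-1}$ and $|zf'/f|\le2m/(1-r)$, so the denominator is $O(m)$. On $z=\sqrt\beta e^{i\omega}$ we have $|1-z|^2\le(1-\sqrt\beta)^2+\omega^2$. For $|\omega|\le(1-\sqrt\beta)/\sqrt m$, identity (6) then gives
$$
|f|^2\ge\tfrac14\big(\kappa/(1+1/m)\big)^{m-1}\ge\kappa^{m-1}/(4e).
$$
Thus (8) is at least a constant times $m^{-3/2}\kappa^{m-1}$. ∎

For the values $\beta=0.95$ and $\lambda=0.6$ used by Yan et al. (2020), $\kappa\approx1450$.

## 5. Bounds for arbitrary controllers

The plant in Theorem 4 has a large initial uncertainty and no disturbance. We now turn to persistent disturbances and let $\beta\to1$ for a fixed plant, so that the initial condition has no effect.

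**Assumption 2.** The output $y_k$ is scalar and $(A,W^{1/2})$ is controllable.

Assumptions 1 and 2 hold throughout Sections 5 and 6. Let $\phi>0$ be the spectral density of $y^0$ in steady state. Spectral factorization gives
$$
\phi=\sigma^2|b/a|^2,\qquad a(z)=\prod_{i=1}^n(1-a_iz),\qquad b(z)=\prod_{i=1}^n(1-b_iz), \tag{9}
$$
where $a$ and $b$ are real, $|a_i|,|b_i|<1$ and $\log\sigma^2=\langle\log\phi\rangle$. Define $s_+,s_->0$ by
$$
\langle\log(1+\phi/s_+)\rangle=\log(1/q),\qquad\langle\log(1+s_-/\phi)\rangle=\log(1/\lambda). \tag{10}
$$
Jensen's inequality for $x\mapsto\log(1+e^x)$ gives $s_-\le q\sigma^2/\lambda\le s_+$.

Let $P(s)$ be the steady state a posteriori covariance of the lossless Kalman filter with sensor noise variance $\Sigma_v+s$. Assumption 2 implies $P(s)\succ0$. Using the same filter at another noise level shows that
$$
P(s')\preceq\max\{1,s'/s\}\,P(s). \tag{11}
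$$
Finally, let $P_k$ be the conditional covariance of $x_k^0$ given the data received up to time $k$. It does not depend on the policy.

### 5.1 A lower bound on the estimation error

A *$p$-set* is a random subset of $\mathbb Z$ that contains each integer independently with probability $p$. For a positive function $\psi$ on the unit circle, let $\mathcal E_\psi(f):=\langle|f|^2/\psi\rangle$.

We call $s>0$ a *$p$-level* if the following holds for a $p$-set $Z$. For every real $f\in\ell^2(\mathbb Z)$ there is a real random sequence $\tilde f$, depending linearly on $f$, such that
$$
\tilde f_t=f_t\ \text{ for }t\notin Z,\qquad\mathbb E\tilde f=0,\qquad\mathbb E\,\mathcal E_\phi(\tilde f)\le\|f\|^2/s . \tag{12}
$$
The sequence $\tilde f$ may depend on $Z$ and on auxiliary randomness, all independent of the plant noise.

**Lemma 5.** If $s$ is a $q$-level, then $\mathbb EP_k\succeq P(s)-O(1/k)I$.

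*Proof:* First consider the stationary zero-input system on $\mathbb Z$, and let $Z$ be the set of loss times. Fix a unit vector $h$ and put $X=h^\top x_0$. Let $\sum_{t\le0}l_t(y_t+\nu_t)$ be the optimal estimate of $X$ when $\nu$ is independent white noise of variance $s$. Set $l_t=0$ for $t>0$ and $U_0=X-\sum_tl_ty_t$. The orthogonality conditions give
$$
\mathbb E\{U_0y_t\}=sl_t\ \ (t\le0),\qquad h^\top P(s)h=\mathbb EU_0^2+s\|l\|^2=\mathbb E\{XU_0\}.
$$

Let $y^*$ be the process $y$ filtered by $1/\phi$, as in Kolmogorov's interpolation theory. It has spectral density $1/\phi$, and $\mathbb E\{y_t^*y_j\}$ is $1$ for $t=j$ and $0$ otherwise. Apply (12) to $f=sl$ and define
$$
U=U_0-\sum_t\tilde f_ty_t^* .
$$
Given $(Z,\tilde f)$, the variable $U$ is zero-mean and jointly Gaussian with $y$. It is uncorrelated with every received $y_t$, $t\le0$. Hence $U$ is orthogonal to every square integrable estimate $\hat X$ formed from these data. By (12), $\mathbb E\{XU\}=h^\top P(s)h\ge\mathbb EU^2$, and therefore
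$$
\mathbb E(X-\hat X)^2\ge2\,\mathbb E\{XU\}-\mathbb EU^2\ge h^\top P(s)h . \tag{13}
$$

It remains to treat the filter started at time $0$. Fix the loss sequence, and now let $l_0,\dots,l_k$ be the weights of the optimal estimate of $h^\top x_k^0$, which vanish at loss times. Define $h_k=h-l_kC^\top$ and $h_t=A^\top h_{t+1}-l_tC^\top$. For every $j\le k$,
$$
h^\top x_k^0-\sum_{t=j}^kl_ty_t^0=h_j^\top x_j^0+\sum_{t=j}^{k-1}h_{t+1}^\top Dw_t-\sum_{t=j}^kl_tv_t . \tag{14}
$$
Taking $j=0$ gives $\Sigma_v\|l\|^2\le h^\top P_kh=O(1)$. Since $A$ is stable, $\sum_t\|h_t\|^2=O(1)$, so some $j$ has $\|h_j\|^2=O(1/k)$. These bounds are uniform in $h$ and in the loss sequence. By (14), the weights $l_j,\dots,l_k$ applied to the stationary system have error variance at most $h^\top P_kh+O(1/k)$. Averaging over the losses and using (13) gives the result. ∎

A level can be obtained by noise shaping. The construction resembles the causal erasure compensation of Boufounos et al. (2008), which we use here to prove a lower bound.

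**Lemma 6.** The solution $s$ of $\langle\log(1+s/\phi)\rangle=-\log(1-p)$ is a $p$-level. In particular, $s_-$ is a $q$-level.

*Proof:* Let $\bar p=1-p$, and let $S(z)=\sum_{j\ge0}S_jz^j$ be the minimum phase factor with $S_0>0$ and $|S|^2=\phi/(\bar p(\phi+s))$. The choice of $s$ gives $\langle\log|S|^2\rangle=0$, so $S_0=1$. For finitely supported $f$, starting from zero, define
$$
m_t=\Big(1-\frac{\mathbf 1\{t\in Z\}}p\Big)\Big(f_t-\sum_{j\ge1}S_jm_{t-j}\Big),\qquad\tilde f(z)=S(z)m(z).
$$
Then $\tilde f_t=f_t$ for $t\notin Z$. The $m_t$ are martingale differences, with
$$
\mathbb Em_t^2=\frac{\bar p}p\Big(f_t^2+\sum_{j\ge1}S_j^2\,\mathbb Em_{t-j}^2\Big).
$$
Sum over $t\le T$ and let $T\to\infty$. Since $1-\bar p\|S\|^2=\langle s/(\phi+s)\rangle>0$, we obtain $\mathbb E\|m\|^2\le\bar p\|f\|^2/\langle s/(\phi+s)\rangle$. Hence $\mathbb E\tilde f=0$ and
$$
\mathbb E\,\mathcal E_\phi(\tilde f)=\langle|S|^2/\phi\rangle\,\mathbb E\|m\|^2\le\|f\|^2/s .
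$$
The construction extends to $\ell^2$ by continuity. ∎

### 5.2 Cost and constraints

Let $\Pi$ solve the discounted LQ Riccati equation for $(Q,R)$. Put $\tilde R=R+\beta B^\top\Pi B$, $K_*=-\beta\tilde R^{-1}B^\top\Pi A$ and $Y=K_*^\top\tilde RK_*=Q+\beta A^\top\Pi A-\Pi$. The matrix $\sqrt\beta(A+BK_*)$ is stable. Completing squares gives, for every admissible policy,
$$
J(\pi)=J_*+\sum_k\beta^k\mathbb E\|u_k-K_*x_k\|_{\tilde R}^2,\qquad J_*=\mathbb E\|x_0\|_\Pi^2+\frac{\beta}{1-\beta}\operatorname{tr}(\Pi W). \tag{15}
$$

**Theorem 7.** Under Assumptions 1 and 2, $g_1\le\max\{1,s_+/s\}$ for every $q$-level $s$. In particular, $g_1\le s_+/s_-$.

*Proof:* Started from zero, the iterates of (4) increase and are bounded by the open loop covariance. They therefore converge to a fixed point $\bar\Sigma$. Let $\bar s$ be the corresponding value of (5). The equivalent Kalman filter has innovation variance $\bar s/q$. By the Kolmogorov–Szegő formula this variance equals $\exp\langle\log(\phi+\bar s)\rangle$, so $\bar s=s_+$.

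Choose $M=\bar\Sigma C^\top(C\bar\Sigma C^\top+\Sigma_v)^{-1}$, and let $\mathcal L(X)=\mathbb E\{\Psi X\Psi^\top\}$ with $\Psi=A(I-\gamma_0MC)$. Since $\bar\Sigma\succeq\mathcal L(\bar\Sigma)+W$, the series $\sum_j\mathcal L^j(W)$ converges. Its first $n$ terms dominate $\sum_{j<n}q^jA^jWA^{j\top}\succ0$, so $\mathcal L^j\to0$. The observer is thus mean-square stable. The covariance $\tilde\Sigma_k$ of $x_k-\hat x_k-M\zeta_k$ then converges to $P(s_+)$.

Fix $g>\max\{1,s_+/s\}$. By Lemma 5, (11) and $P(s)\succ0$, all $\beta$ sufficiently close to $1$ satisfy
$$
\sum_k\beta^k\tilde\Sigma_k\preceq g\sum_k\beta^k\,\mathbb EP_k . \tag{16}
$$
By (15), every admissible policy has $J(\pi)\ge J_*+\sum_k\beta^k\operatorname{tr}(Y\,\mathbb EP_k)$. The admissible law $u_k=K_*(\hat x_k+M\zeta_k)$ has cost $J_*+\sum_k\beta^k\operatorname{tr}(Y\tilde\Sigma_k)$, which is at most $gJ(\pi)$. Its inputs are affine in $\zeta$, and $\zeta$ does not depend on the inputs. Its cost is therefore approached by its truncations, which are affine policies with $K=0$.

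Condition (16) does not involve the weights, so we may replace $Q$ by $Q+\rho H^\top H$. This gives
$$
\inf_{\pi'}(J+\rho V)(\pi')\le g\,(J+\rho V)(\pi)\quad\text{for all }\rho\ge0, \tag{17}
$$
where $\pi'$ ranges over the affine policies with this $M$ and $K=0$. These form a vector space on which $J$ and $V$ are convex. If (3) failed, a line with nonnegative normal would strictly separate $(gJ(\pi),gV(\pi))$ from all pairs $(J(\pi'),V(\pi'))$. Increasing the coefficient of $J$ slightly preserves strict separation, and this contradicts (17). ∎

## 6. Discount factors close to one

We now bound $g_1$ in terms of $n$ and $\lambda$ alone. For $0\le\rho\le1$ and $|\omega|\le\pi$ we have
$$
|1-\rho e^{i\omega}|\ge\tfrac12|1-e^{i\omega}|\ge|\omega|/\pi . \tag{18}
$$

**Lemma 8.** Let $a$ and $b$ have the form in (9). If $\langle\log(1+|b/a|^2/t)\rangle=\mu>0$, then $t\le(2\pi n/\mu)^{2n}$.

*Proof:* Since $|b|\le2^n$, we have $1+|b/a|^2/t\le\prod_i(1+4t^{-1/n}/|1-a_iz|^2)$. By (18),
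$$
\mu\le\frac n{2\pi}\int_{\mathbb R}\log\Big(1+\frac{4\pi^2t^{-1/n}}{\omega^2}\Big)\,d\omega=2\pi n\,t^{-1/(2n)}. \qquad∎
$$

Applying Lemma 8 to both equations in (10), with $a$ and $b$ exchanged in the second, gives the explicit bound
$$
g_1\le\Big(\frac{4\pi^2n^2}{\log(1/q)\log(1/\lambda)}\Big)^{2n}.
$$
This grows like $n^{4n}$. To halve the exponent we need a larger level than $s_-$, which we construct by interpolation.

For integers $T\ge k\ge1$ let $\Xi(T,k):=(2eT/k)^k$. If $k$ distinct integer nodes lie within distance $T$ of a point, their Lagrange weights at that point satisfy
$$
\sum_i|\ell_i|\le\sum_{i=1}^k\frac{T^{k-1}}{(i-1)!\,(k-i)!}\le\Xi(T,k). \tag{19a}
$$
The first $T+1$ Taylor coefficients of $(1-z)^{-k}$ have sum
$$
\binom{T+k}k\le\Xi(T,k). \tag{19b}
$$

**Lemma 9.** Fix $p\in(0,1)$ and $\delta>0$, and let $Z$ be a $p$-set. For all $n\ge n_0(p,\delta)$ and every $b$ as in (9), there is a real random polynomial $d$ whose coefficients agree with those of the constant polynomial $1$ outside $Z$, and
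$$
\mathbb E\,\mathcal E_\psi(d)\le n^{\delta n},\qquad\psi:=|b|^2+n^{-3n}.
$$

*Proof:* Take $\delta$ small in terms of $p$, and then $n$ large in terms of $p$ and $\delta$. Put $\Gamma=n^{\sqrt\delta\,n}$. We show that, with probability at least $1-n^{-3n}$, a suitable $d$ exists with $\mathcal E_\psi(d)\le\Gamma^{14}$. Otherwise we take $d=1$, for which $\mathcal E_\psi(d)\le n^{3n}$. Since $\delta$ is arbitrarily small, this proves the lemma.

Complex coefficients are allowed, because $\psi$ is even and taking real parts does not increase $\mathcal E_\psi$. By (18), at the price of a factor $4^n$ we may also assume that $|b_i|=1$ for all $i$.

*Step 1: separating clustered zeros.* Let $\Lambda=\lceil e^{1/\delta}\rceil$ and $m_0=\Lambda^{\lceil1/\delta\rceil}$. Divide the unit circle into $m_0\Lambda$ equal arcs, and call an arc heavy if it contains more than $\delta n$ zeros of $b$. Write $b=b'b''$, where $b'$ collects the factors with zeros in heavy arcs.

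There are at most $1/\delta$ heavy arcs. By Dirichlet's simultaneous approximation theorem, some integer $1\le m\le m_0$ gives $|1-z^m|\le2\pi/\Lambda$ at all their midpoints. On the heavy arcs and their neighbours we then have $|1-z^m|\le5\pi/\Lambda\le e^{-1/(2\delta)}$. Define
$$
k=\lceil3\delta n\log n\rceil,\qquad\chi=(1-z^m)^k .
$$
On those arcs $|\chi|^2\le n^{-3n}$ and $|b''|\le2^n$. On the other arcs $|\chi|\le2^k$ and $|b'|\ge(m_0\Lambda)^{-n}$. In both cases
$$
|\chi b''|^2\le\Gamma\psi . \tag{20}
$$

Let $T=n^6$. At each point of $|z|=1-1/T$, every factor of $b''$ has modulus at least $1/T$, and all but at most $3\delta n$ have modulus at least $(m_0\Lambda)^{-1}$. Cauchy's estimate gives
$$
\sum_{t=0}^T|(1/b'')_t|\le4(T+1)T^{3\delta n}(m_0\Lambda)^n\le2^{-n}\Gamma . \tag{21}
$$

*Step 2: multiples of $\chi$ supported in $Z$.* Write $Z=Z'\cup Z''$, where $Z'$ and $Z''$ are independent $p'$-sets and $(1-p')^2=1-p$. Let $T_0=\lceil c_0n\log n\rceil$, with $c_0$ large in terms of $p$. By Chernoff's bound, with probability at least $1-n^{-4n}$, each progression
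$$
\{j+mt:\ k<t\le T_0\},\qquad0\le j<n^5,
$$
contains $k$ points of $Z'$. Fix such a $Z'$. For each $j$ choose $k$ such values of $t$ as nodes, with Lagrange polynomials $\ell_{j,t}$. For $0\le i\le k$ define
$$
d_{j,i}=z^{j+mi}-\sum_t\ell_{j,t}(i)\,z^{j+mt}.
$$

Interpolation is exact for degrees below $k$, so $d_{j,i}=\chi\eta_{j,i}$ for a polynomial $\eta_{j,i}$ of degree at most $T$. By (19a,b),
$$
\|\eta_{j,i}\|_1\le2\,\Xi(T_0,k)^2=n^{O(\delta\log(1/\delta))n}\le\Gamma .
$$
The $k$th difference of each $\ell_{j,t}$ vanishes, so
$$
\sum_{i=0}^k(-1)^i\binom ki\eta_{j,i}=z^j . \tag{22}
$$
Call $(j,i)$ available if $j+mi\in Z''$. In that case $d_{j,i}$ is supported in $Z$. The polynomial $d_{0,0}$ agrees with $1$ outside $Z$. If $b''=1$, it has the required bound by (20). Assume from now on that $n'':=\deg b''\ge1$.

*Step 3: divisibility by $b''$.* Let $\mathcal V$ be the space of linear functionals on $\mathbb C[z]$ that vanish on multiples of $b''$, with norm $\max_{0\le t<n''}|\varphi(z^t)|$. For $\varphi\in\mathcal V$, the sequence $\varphi(z^t)$ satisfies a linear recurrence of order $n''$. Read backwards, its generating function has denominator $b''$. Read forwards, the denominator has the conjugate coefficients, because the zeros lie on the unit circle. Since $\|b''\|_1\le2^n$, (21) shows that every $|\varphi(z^t)|$ with $0\le t\le T$ is at most $\Gamma$ times the largest of any $n''$ consecutive values in this range.

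For a unit $\varphi$ this has two consequences. First, $|\varphi(\eta_{j,i})|\le\Gamma^2$ for all pairs. Second, each interval $[un^2,un^2+n)$, $u=0,\dots,n^3-1$, contains some $j$ with $|\varphi(z^j)|\ge1/\Gamma$. By (22), each interval then supplies a pair with
$$
|\varphi(\eta_{j,i})|\ge2^{-k}/\Gamma\ge\Gamma^{-2}.
$$
The sites $j+mi$ of these pairs are distinct, since $n+mk\le n^2$. The probability that none is available is $(1-p')^{n^3}$.

We finish with a standard net argument. The unit sphere of $\mathcal V$ has a net of radius $\Gamma^{-4}/2$ with at most $(5\Gamma^4)^{2n}=e^{O(n^2\log n)}$ points. By a union bound, with probability at least $1-n^{-4n}$, every unit $\varphi$ has an available pair with $|\varphi(\eta_{j,i})|\ge\Gamma^{-2}/2$. On this event,
$$
|\varphi(\eta_{0,0})|\le2\Gamma^4\max_{(j,i)\text{ available}}|\varphi(\eta_{j,i})|\quad\text{for all }\varphi\in\mathcal V .
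$$
The Hahn–Banach theorem gives coefficients $c_{j,i}$ on the available pairs, with $\sum|c_{j,i}|\le2\Gamma^4$, such that $\mathcal V$ annihilates $\eta=\eta_{0,0}-\sum c_{j,i}\eta_{j,i}$. Thus $b''$ divides $\eta$, and $\|\eta/b''\|_1\le3\Gamma^6$ by (21).

The polynomial $d=\chi\eta$ agrees with $1$ outside $Z$, and $\mathcal E_\psi(d)\le9\Gamma^{13}$ by (20). Restoring the factor $4^n$ leaves this below $\Gamma^{14}$. ∎

**Theorem 10.** Fix $\lambda\in(0,1)$. Uniformly over plants of order $n$ satisfying Assumptions 1 and 2, $g_1\le n^{(2+o(1))n}$ as $n\to\infty$.

*Proof:* Fix $\delta>0$. Write the loss set as $Z_1\cup Z_2\cup Z_3$, a union of independent $p$-sets with $(1-p)^3=\lambda$. Let $d^{(t)}$ be $z^t$ times the polynomial that Lemma 9 provides for the set $Z_2-t$. For $f\in\ell^2$ define
$$
F=\sum_t\Big(1-\frac{\mathbf 1\{t\in Z_1\}}p\Big)f_t\,d^{(t)}.
$$
Then $F$ agrees with $f$ outside $Z_1\cup Z_2$. The bracketed factors are independent, have zero mean, and are independent of the $d^{(t)}$. Hence $\mathbb EF=0$ and $\mathbb E\,\mathcal E_\psi(F)\le n^{\delta n}\|f\|^2/p$.

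Let $s'$ be the $p$-level of Lemma 6. For large $n$, Lemma 8 gives $s'\ge\sigma^2n^{-3n}$. Since $|a|\le2^n$, we obtain $\phi+s'\ge4^{-n}\sigma^2\psi$. Split $F=F^1+F^2$, with
$$
F^1=\frac{\phi}{\phi+s'}F,\qquad F^2=\frac{s'}{\phi+s'}F .
$$
Apply Lemma 6 to $F^2$ using $Z_3$, and put $\tilde f=F^1+\widetilde{F^2}$. This sequence has zero mean and agrees with $f$ outside the loss set. Its second term has zero mean given $F$, so
$$
\mathbb E\,\mathcal E_\phi(\tilde f)\le\mathbb E\{\mathcal E_\phi(F^1)+\|F^2\|^2/s'\}=\mathbb E\,\mathcal E_{\phi+s'}(F)\le\frac{4^nn^{\delta n}}{p\sigma^2}\|f\|^2 .
$$
Thus $p\sigma^24^{-n}n^{-\delta n}$ is a $q$-level. Lemma 8 also gives $s_+\le\sigma^2(2\pi n/\log(1/q))^{2n}$. By Theorem 7, $g_1\le n^{(2+2\delta)n}$ for all large $n$. ∎

## 7. Example

The rate in Theorem 10 is attained by a cascade of $n$ identical lags, each with a time constant of $n$ samples:
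$$
(1-\alpha z)^n\xi_k=u_{k-1}+w_{k-1},\qquad y_k=\xi_k+v_k,\qquad\alpha=e^{-1/n}. \tag{23}
$$
The state is $x_k=(\xi_k,\dots,\xi_{k-n+1})$, with $x_0=0$, $\Sigma_w=\Sigma_v=1$ and $H=C$. Assumptions 1 and 2 hold.

**Proposition 11.** Let $\beta\in[\frac12,1)$ and $\tau=\min\{n,\lfloor1/(1-\beta)\rfloor\}$. There are $c_1,c_2>0$, depending only on $\lambda$, such that for (23):

(i) every affine policy has $(1-\beta)V\ge(c_1\tau)^{2n}-1$;

(ii) some admissible policy has $\mathbb E\xi_k^2\le c_2^n$ for all $k$, and hence $(1-\beta)V\le c_2^n$.

*Proof:* (i) Let $T=2n\tau$, and let $G$ be the matrix mapping $(w_0,\dots,w_{T-1})$ to the zero-input values of $(\xi_1,\dots,\xi_T)$. We first bound its $n$th largest singular value $\sigma_n$.

Suppose for the moment that $\alpha=1$. For $\deg p<n$, the input $(1-z^\tau)^np(z^\tau)$ has degree below $T$ and norm at most $2^n\|p\|$. Its output is $((1-z^\tau)/(1-z))^np(z^\tau)$. On $z=e^{i\omega}$ with $|\omega|\le\pi/\tau$ we have $|(1-z^\tau)/(1-z)|\ge2\tau/\pi$. The squared norm of the output is therefore at least $(2\tau/\pi)^{2n}\|p\|^2/\tau$. These inputs form a space of dimension $n$. Restoring $\alpha$ conjugates $G$ by $\operatorname{diag}(\alpha^t)$, and $\alpha^T=e^{-2\tau}$, so
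$$
\sigma_n^2\ge e^{-4\tau}(\tau/\pi)^{2n}/\tau . \tag{24}
$$

The measurements $y_k^0+\nu_k$, $1\le k\le T$, of the equivalent filter have covariance $GG^\top+I+\operatorname{diag}(s_k)$. Its determinant is the product of the innovation variances $s_k/q$. Since $\Sigma_0=0$, both $\bar\Sigma_k$ and $s_k$ are nondecreasing. Hence
$$
q^{-T}\ge\det(I+G^\top G/s_T)\ge(\sigma_n^2/s_T)^n,
$$
which gives $s_T\ge q^{2\tau}\sigma_n^2$. By Proposition 2 and (5),
$$
(1-\beta)V\ge(1-\beta)\sum_k\beta^kC\bar\Sigma_kC^\top\ge\beta^T(\lambda s_T/q-1). \tag{25}
$$
Now $\beta^\tau\ge\frac14$ and $\tau\le n$, so (24) and (25) imply (i).

(ii) Treat negative times as received, with $y^0=0$. Let $k-t_1>\dots>k-t_n$ be the last $n$ reception times before $k$. Let $\ell_i$ be the Lagrange weights at $0$ for the nodes $t_i$. Choose $u_{k-1}$ so that the response of $\xi$ to the inputs at time $k$ is $-\hat\xi_k$, where
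$$
\hat\xi_k=\sum_{i=1}^n\ell_i\alpha^{t_i}y^0_{k-t_i}.
$$
Then $\xi_k=Cx_k^0-\hat\xi_k$.

The predictor is exact on free responses of (23), since these are $\alpha^t$ times a polynomial of degree below $n$. Its error therefore comes only from sensor noise and from disturbances in the window $[k-t_n,k)$. Condition on the losses and put $\Xi=\Xi(t_n,n)$. By (19b), the response to these disturbances has standard deviation at most $\Xi$ at each time up to $k$. By (19a), $\xi_k$ has standard deviation at most $\Xi+\Xi(\Xi+1)\le3\Xi^2$.

Choose $\vartheta>0$ with $qe^\vartheta<1$. Then $\Xi^4\le(8e/\vartheta)^{4n}e^{\vartheta t_n}$. The age $t_n$ is stochastically dominated by a sum of $n$ independent geometric variables, so
$$
\mathbb E\xi_k^2\le9\Big(\frac{8e}\vartheta\Big)^{4n}\Big(\frac{\lambda e^\vartheta}{1-qe^\vartheta}\Big)^n .
$$
By (23) the inputs also have bounded second moments, so the policy is admissible. ∎

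**Corollary 12.** For fixed $\lambda\in(0,1)$, the supremum of $g_1$ over plants of order $n$ satisfying Assumptions 1 and 2 is $n^{(2+o(1))n}$.

*Proof:* For $n\ge2$ and $\beta\ge1-1/n$, Proposition 11 gives $g_\beta\ge((c_1n)^{2n}-1)/c_2^n$. Theorem 10 gives the upper bound. ∎

**Remark 13.** The gap compares arbitrary controllers with the optimization at time $0$. In the unconstrained case, the loss in this example also appears in closed loop. Take $H=0$, $Q=C^\top C$ and $K=K_*$. This gain is stabilizing for small $R$, since it tends to the deadbeat gain as $R\to0$. The optimal perturbations $c$ vanish at every step, so the receding horizon law applies $u_k=K_*\hat x_k$ whenever $\gamma_k=0$. The observer error depends neither on the inputs nor on $\gamma_k$. By (15) and Proposition 2, the closed loop cost is at least
$$
J_*+q\sum_k\beta^k\operatorname{tr}(Y\bar\Sigma_k)\ge q\sum_k\beta^kC\bar\Sigma_kC^\top .
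$$
The inequality uses $Y=Q+\beta A^\top\Pi A-\Pi$ and $\bar\Sigma_{k+1}\preceq A\bar\Sigma_kA^\top+W$. Thus the lower bound in (25), multiplied by $q$, applies to the closed loop cost for every $M$ and $N$.

## 8. Conclusion

For stable plants with Gaussian noise and sensor packet losses, we have determined the worst-case growth with plant order of the conservatism of affine innovation feedback. At a fixed discount factor it is $\kappa^n$, up to a polynomial factor. For plants that have one sensor and are controllable from the disturbance, its limit as the discount factor tends to one is $n^{(2+o(1))n}$ in the worst case. Longer horizons and better fixed gains cannot remove this loss, whereas the comparison controllers avoid it by using weights that depend on the arrival times. For a particular plant, the two scalar equations (10) bound the limiting gap. The exact polynomial factor in Theorem 4, and whether the factor $n^{o(n)}$ in Corollary 12 is only exponential, remain open.
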